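\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\eps}{\varepsilon}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Pad}{\mathrm{Pad}}
\newcommand{\Sh}{\mathrm{Sh}}
\newcommand{\Rep}{\mathrm{Rep}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{Cox Changepoint Model with a Mismeasured Time-Varying Covariate:\\
Minimax Lower Bounds and the Value of Exposure Data after the Event}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Threshold effects in the Cox model are often studied with an exposure that changes over time and is measured with error. We ask how accurately the threshold can be estimated in the model of Agami, Zucker and Spiegelman (2018). The exposure is external and standard normal at each time, with unspecified dependence across time. The error is normal, constant in time, and has known variance $\sigma^2$. The change in slope is bounded away from zero, and censoring occurs only at the end of follow-up. We prove that if the parameter set allows a nonnegative slope below the threshold, then for every $\sigma>0$ the minimax error exceeds $n^{-1/2}$ by a power of $n$. The loss in the exponent is of exact order $\min(\sigma^2,1)$. A rare-disease estimator applied to the early failures always attains $n^{-1/3}$, and no exponent larger than $1/3$ is attainable for all $\sigma$. If the error-prone exposure continues to be recorded after a subject fails, the minimax rate becomes $n^{-1/2+o(1)}$ for every $\sigma$.
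\end{abstract}

\section{Introduction}
Agami, Zucker and Spiegelman (2018) studied the hazard model
\begin{equation}\label{model}
\lambda(t\,|\,X)=\lambda_0(t)\,r_\theta(X(t)),\qquad r_\theta(x)=\exp\{\beta x+\omega(x-\tau)_+\},\qquad \theta=(\beta,\omega,\tau),
\end{equation}
where the changepoint $\tau$ is unknown and $X(t)$ is seen only through $W(t)=X(t)+U$. In their formulation the normal error $U$ is drawn once per subject. The covariate is normal at each time, and no model is given for its dependence across time. Their regression calibration and induced relative risk estimators have asymptotic biases. The one estimator for which they state $\sqrt n$-consistency for the true parameter is the maximum pseudo-partial likelihood estimator (MPPLE) of Zucker (2005). The MPPLE computes survival as if the covariate had always been at its current value, and the companion paper (Agami et al., 2020) confines it to time-independent covariates. This leaves open whether some other method is $\sqrt n$-consistent over the time-varying model.

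We show that no method is uniformly so, as soon as the parameter set allows $\beta\ge0$. This holds even if the baseline hazard and both normal distributions are known. The best exponent that is valid for all error variances is $1/3$. We also show that the polynomial loss disappears if $W(t)$ is recorded after the event, as can be done for air pollution at a fixed address. These later values play no part in the subject's hazard before the event, and the partial likelihood ignores them, yet they improve the minimax rate by a power of $n$.

Without a changepoint, the corrected score gives $\sqrt n$-consistency (Nakamura, 1992; Kong and Gu, 1999). Prentice (1982) identified the difficulty caused by conditioning on survival and proposed the rare-disease approximation. Methods for time-varying covariates use a trajectory model (Tsiatis and Davidian, 2001) or an approximate calibration within risk sets (Liao et al., 2011). Thresholds with covariate error were studied by K\"uchenhoff and Carroll (1997), and validation designs for (\ref{model}) by Agami (2022). The closest results on rates are those of Martin-Magniette and Taupin (2009) and, for regression, Butucea and Taupin (2008). They give upper bounds, slower than $n^{-1/2}$ for nonsmooth functions under normal error, for a time-independent covariate of unknown density. Here the density is known at every time. We are not aware of an earlier lower bound slower than $n^{-1/2}$ in this setting, or of a result showing that exposure data after the event change the rate.

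Section 2 sets out the model and three estimators, and Section 3 states the results. Section 4 builds the example behind the lower bound. A summary is in Section 5 and the proofs are in Section 6.

\section{Methods Considered}
\subsection{Setting, Notation, and Background}
There are $n$ independent and identically distributed subjects, followed on $[0,1]$. We make three assumptions.

\smallskip\noindent A1. The process $X$ has left-continuous paths, and $X(t)\sim N(0,1)$ for each $t$. Its law is otherwise arbitrary. The error $U\sim N(0,\sigma^2)$ is independent of $X$, and $\sigma>0$ is known.

\smallskip\noindent A2. Given $U$ and the whole path $X$, the survival time $T^\circ$ has hazard (\ref{model}). There is no truncation, and no censoring before time 1.

\smallskip\noindent A3. The parameter $\theta$ lies in a compact box $\Theta\subset\{\omega\ne0\}$ with nonempty interior. The function $\lambda_0$ is measurable, with values in a fixed interval $[\lambda_{\min},\lambda_{\max}]\subset(0,\infty)$.

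\smallskip
Write $T=\min(T^\circ,1)$, $N(t)=I(T^\circ\le t)$, $Y(t)=I(T^\circ\ge t)$, $d\Lambda=\lambda_0\,dt$, and $S(t)=\exp\{-\int_0^t r_\theta(X(u))\,d\Lambda(u)\}$. Let $\phi_s$ be the $N(0,s^2)$ density. The two branches of $r_\theta$ are the entire functions
\[
r^-_\theta(x)=e^{\beta x},\qquad r^+_\theta(x)=e^{\beta x+\omega(x-\tau)}.
\]
The \emph{standard data} on a subject are $T$, $N(1)$ and $\{W(t):t\le T\}$. The \emph{extended data} also include $\{W(t):T<t\le1\}$. The minimax risk for the standard data is
\[
R_n=\inf_{\hat\theta}\ \sup\ E\|\hat\theta-\theta\|,
\]
where the supremum is over all models satisfying A1--A3 and estimators may be randomized. The same quantity for the extended data is denoted by $R_n^{\rm ext}$.

\subsection{Description of the Methods}
All three methods use an initial time window $(0,h]$. Let $\mu(\theta)$ have components $\mu_j(\theta)=E[X(0)^jr_\theta(X(0))]$, $j=0,\dots,3$. For each subject, generate an independent $U'\sim N(0,\sigma^2)$ and put $\hat X(t)=W(t)+iU'$. This is the complex-variable correction of Stefanski (1989) and Stefanski and Cook (1995).

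\head{A. Early-Failure Method.} This is a moment version of Prentice's approximation. Let $\hat m_j$ be the sample mean of $h^{-1}\int_0^h \mathrm{Re}\,\hat X(t)^j\,dN(t)$. Obtain $\hat\theta$ by minimizing
\begin{equation}\label{md}
\|\hat m-l\,\mu(\theta')\|\quad\text{over } l\in[\lambda_{\min},\lambda_{\max}],\ \theta'\in\Theta.
\end{equation}

\head{B. Two-Tail Method.} This method uses subjects whose $W(t)$ is so extreme that the relevant branch is almost certain. Fix $\zeta\in(0,1/4)$, and put $s^2=\sigma^2+\zeta$ and $A=\{2s^2(1+s^2)(\log n)/(2+s^2)\}^{1/2}$. For $m\in\{\pm A,\pm(A+1)\}$, let $r^m_\theta(x)=e^{c+bx}$ be the branch with the sign of $m$, and let
\begin{equation}\label{ym}
y_m(\theta)=E[\phi_s(X(0)-m)\,r^m_\theta(X(0))]=\phi_{\sqrt{1+s^2}}(m)\exp\Big\{c+\frac{mb+b^2s^2/2}{1+s^2}\Big\}.
\end{equation}
Given a pilot $\tilde\theta\in\Theta$, with coefficients $\tilde c,\tilde b$, take two fresh subsamples. On the first, let $\hat S_m(t)$ be the mean of
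\[
Y(t)\,\phi_{\sqrt\zeta}(W(t)-\tilde b\sigma^2-m)\exp\{\tilde c+\tilde bW(t)-\tilde b^2\sigma^2/2\}\big/y_m(\tilde\theta).
\]
On the second, let $\hat y_m$ be the mean of
\[
\frac1h\int_0^h\frac{\phi_{\sqrt\zeta}(W(t)-m)}{\max\{\hat S_m(t),1/2\}}\,dN(t).
\]
The updated estimate minimizes $\max_m|\hat y_m/\{l\,y_m(\theta')\}-1|$ over the same set as in (\ref{md}).

\head{C. Ordering Method (extended data).} Because $U$ is constant, the ordering of a subject's exposures is observed without error. For a path $x(\cdot)$ define
\[
(\rho_t(u),\bar\rho_t(u))=
\begin{cases}
\big(r^+_\theta(x(u)),\,r^-_\theta(x(t))\big)&\text{if }W(u)>W(t),\\
\big(r^-_\theta(x(u)),\,r^+_\theta(x(t))\big)&\text{if }W(u)\le W(t).
\end{cases}
\]
Of two exposures, either the larger is at least $\tau$ or the smaller is at most $\tau$. Hence, for $x=X$,
\begin{equation}\label{key}
\{r_\theta(X(u))-\rho_t(u)\}\,\{r_\theta(X(t))-\bar\rho_t(u)\}=0 .
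\end{equation}
This identity lets us restore to the risk set the subjects who have already failed. Fix an integer $k\ge1$. For signed measures $\Lambda_1,\dots,\Lambda_{k+2}$ on $(0,h]$, put
\begin{align*}
\cE_t(u)&=\sum_{l=0}^k\frac1{l!}\prod_{m=1}^l\int_0^u\rho_t\,d\Lambda_m,\\
dZ_j(t)&=x(t)^j\Big[\cE_t(t)\,dN(t)+\Big\{\int_0^t\bar\rho_t(u)\,\cE_t(u)\big(dN(u)-Y(u)\rho_t(u)\,d\Lambda_{k+1}(u)\big)\Big\}d\Lambda_{k+2}(t)\Big].
\end{align*}
Take $k+3$ independent copies of a pilot estimator $(\tilde\theta,\tilde\Lambda)$. Use one copy for $\theta$ and the others for $\Lambda_1,\dots,\Lambda_{k+2}$, and set $x=\hat X$. Let the measure $\bar Z_j$ be the mean of $\mathrm{Re}\,Z_j$ over a fresh subsample. The update $\hat\theta$ is given by (\ref{md}) with $\hat m_j=\bar Z_j((0,h])/h$, and $\hat\Lambda=\bar Z_0/\mu_0(\hat\theta)$. Removing bias by multilinear corrections on independent samples is in the spirit of Robins et al.\ (2008).

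\smallskip
Methods B and C start from an arbitrary point of $\Theta$, with $\tilde\Lambda=0$ in Method C, and are iterated a fixed number of times. The data are therefore split into a bounded number of parts of equal size.

\section{Asymptotic Properties}
\subsection{The Lower Bound}
\noindent\textbf{Theorem 1.} \emph{There are an absolute constant $c>0$ and a function $\alpha(\sigma)$, given in (\ref{alpha}), with
\[
\alpha(\sigma)\le\tfrac12-c\min(\sigma^2,1),\qquad \lim_{\sigma\to\infty}\alpha(\sigma)=\tfrac13,
\]
for which the following holds. Fix $\sigma>0$, a constant baseline hazard, and $\theta$ with $\beta\ge0$ and $\omega\neq0$. Let $\theta_n=(\beta,\omega_n,\tau_n)$ satisfy $\|\theta_n-\theta\|\le n^{-\alpha(\sigma)}$. Then there are laws $Q_n$ and $Q_n'$ for $X$, satisfying A1, such that under A2 the total variation distance between the standard data on $n$ subjects under $(\theta,Q_n)$ and under $(\theta_n,Q_n')$ tends to zero. Under both laws, $X$ is a step function that can jump only at multiples of $n^{-2}$.}

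\head{Remark 1.} The theorem gives a lower bound for $\tau$ when $\beta,\omega,\lambda_0$ are known, and for $\omega$ when $\beta,\tau,\lambda_0$ are known. These bounds pass to any larger model, for example one that also permits censoring, truncation, further covariates or unknown variances.

\head{Remark 2.} Step functions with fixed jump times are permitted by Condition GA4 of Agami et al.\ (2018). The laws in Theorem 1, and the number of possible jump times, depend on $n$. The theorem rules out uniform $\sqrt n$-consistency. It does not rule out $\sqrt n$-consistency when the set of jump times is finite and fixed.

\subsection{The Upper Bounds}
The following bounds are uniform over the models satisfying A1--A3.

\head{Theorem 2.} \emph{With the standard data:}

\noindent(i) \emph{Method A with $h=n^{-1/3}$ satisfies $E\|\hat\theta-\theta\|=O(n^{-1/3})$.}

\noindent(ii) \emph{Method B with $h=n^{-\zeta}$ and $\lceil1/\zeta\rceil$ iterations satisfies $E\|\hat\theta-\theta\|=O(n^{-1/(2+\sigma^2)+\zeta})$.}

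\head{Theorem 3.} \emph{With the extended data, for any $\zeta\in(0,1/4)$, Method C with $h=n^{-\zeta}$, $k=\lceil1/\zeta\rceil$ and $k$ iterations satisfies $E\|\hat\theta-\theta\|=O(n^{-1/2+\zeta})$.}

\head{Corollary 1.} \emph{Assume A1--A3, and suppose that $\Theta$ contains a point with $\beta\ge0$. Write $R_n=n^{-1/2+\iota_n}$. Then
\[
c\min(\sigma^2,1)\le\liminf_{n\to\infty}\iota_n\le\limsup_{n\to\infty}\iota_n\le\min\Big(\frac16,\ \frac{\sigma^2}{4+2\sigma^2}\Big),
\]
and both the lower and the upper limit tend to $1/6$ as $\sigma\to\infty$. In contrast, $R_n^{\rm ext}=n^{-1/2+o(1)}$ for every $\sigma$.}

\section{The Least Favorable Example}
The example has two parts. The first alters the exposure distribution among survivors in a way that imitates a change in $\theta$. This disturbs the normal marginals. The second part restores them exactly, by changing in effect only the future exposures of subjects who have already failed. The standard data do not record those exposures. The construction draws on moment matching for normal mixtures (Lepski et al., 1999; Wu and Yang, 2020) and on the oscillating perturbations used in deconvolution lower bounds (Fan, 1991).

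From now on $n$ is large, and $u\lesssim v$ means $u\le n^{o(1)}v$, uniformly in all variables other than $\sigma$ and other fixed constants. In particular, $\exp(C\sqrt{\log n})\lesssim1$.

\subsection{Notation and Scales}
Take $\theta,\theta_n$ and $\lambda_0$ as in Theorem 1, and move the origin of the covariate axis to $\tau$. The required marginal density is then $f(z)=\phi_1(z+\tau)$. The hazard under $\theta$ is $r(z)=c_0\exp(\beta z+\omega z_+)$ for a constant $c_0>0$. Denote its branches by $r^\pm$, and the hazard under $\theta_n$ by $r_n$. Put
\[
\Delta=r^+-r^-,\qquad \chi(x)=1/|\Delta(x)|,\qquad \tilde r=r^++r^--r,
\]
so that $r\tilde r=r^+r^-$.

Let $A_0\ge1$ be the absolute constant in (\ref{poly}) below. Define
\[
M=20+2A_0+\log(1+\sigma),\qquad a=\frac{50}{M^2}\le\frac18,\qquad \kappa=\frac{1+2(2+\sigma)^2/\sigma^2}{\log(2+\sigma)},
\]
\[
\nu=\frac{1+2\kappa\log M+2/(M\sigma)^2}{\log(M/A_0)},\qquad \gamma=\nu\log A_0+2\kappa\log M,\qquad \xi=\nu\log M+\gamma+4a,
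\]
\begin{equation}\label{alpha}
\alpha(\sigma)=\frac{\xi}{2\xi+1-2a}.
\end{equation}
Note that $\nu\log M=1+\gamma+2/(M\sigma)^2$. As $\sigma\to\infty$, each of $a$, $\kappa\log M$, $\nu$ and $\gamma$ tends to zero, so $\xi\to1$ and $\alpha\to1/3$. Also $\xi\le C(1+\sigma^{-2})$ for an absolute constant $C$, and $\frac12-\alpha=(1-2a)/(4\xi+2-4a)$. Thus $\alpha$ has the two properties stated in Theorem 1.

The quantities that depend on $n$ are
\[
\eps=n^{-1/(2\xi+1-2a)},\quad \delta=\eps^\xi=n^{-\alpha},\quad h=\eps^{\nu\log M},\quad B=\eps^{-\gamma},\quad \eta=\eps^a,\quad p=\eps^{1-3a/2},
\]
\[
L=2\sqrt{\log(1/\eps)},\qquad D=L/M,\qquad \ell=L/M^2,\qquad f_*=\min_{|z|\le5D}f(z).
\]
They satisfy $\delta\le h\le\eps$ and
\begin{equation}\label{scales}
Bh\,e^{D^2/2\sigma^2}=\eps,\qquad \delta B=h\eps^{4a},\qquad f_*=\eps^{a+o(1)},\qquad n\delta^2p=\eps^{a/2},\qquad \int_\eps^L\chi(x)\,dx\lesssim1.
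\end{equation}

For a finite signed measure $\Gamma$ on paths, let $\cO\Gamma$ be the measure that it induces on one subject's standard data under the hazard $r$. Define $\cO_n\Gamma$ in the same way with $r_n$, and $\cO_*\Gamma$ with $r$ on $[0,h]$ and $r_n$ on $(h,1]$. These maps are linear. For finite positive measures, let $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

\subsection{Imitating the Change of Parameter}
Let $\cH$ be the complex Hilbert space with norm $\|g\|_\cH^2=\int|g|^2/\phi_\sigma$, and let
\[
(\cK_dg)(w)=\int g(z)\,e^{-hr(z-d)}\phi_\sigma(w-z)\,dz .
\]
The first lemma gives a perturbation that is nearly invisible through the error, but that looks like a point mass at $x$ once it is multiplied by the hazard.

\head{Lemma 1.} \emph{For $x\in[\eps,L]$ there is a $C^\infty$ function $v_x$, measurable in $x$ and supported in $\{1/2\le|z|\le\max(1,x/M^2)\}$, with $\sup|v_x^{(j)}|\lesssim B\chi(x)$ for each fixed $j$. For $|d|\le4D$ and every entire function $F$,}
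\begin{equation}\label{L1}
\|\cK_d(Fv_x)\|_\cH\lesssim\eps\chi(x)\max_{z\in\mathbb C,\,|z|\le D}|F(z)|,\qquad
\|\cK_d(rv_x)-\phi_\sigma(\cdot-x)\|_\cH\lesssim\eps\chi(x).
\end{equation}

Let $I_{y,x}$ be the unit mass at the path equal to $y$ on $[0,h]$ and to $x$ on $(h,1]$. Suppose that $x\in[\eps,L]$ and that $d=x-y$ satisfies $|d|\le4D$. For $t\in[h,1]$ put
\[
P_t=e^{-hr(y)}\big\{e^{-(t-h)r_n(x)}-e^{-(t-h)r(x)}\big\},\qquad
g_t=-(P_t'+\tilde rP_t)\,v_x,\qquad G_t=g_t\,e^{(t-h)r},
\]
where primes denote derivatives in $t$. The number $P_t$ is the change in survival probability that we wish to imitate.

For $|z|\le\ell$ and $s\in[h,1]$, consider the path equal to
\[
z-d\ \text{ on }[0,h],\qquad z\ \text{ on }(h,s],\qquad z-D\ \text{ on }(s,1].
\]
Let $m(ds)$ be Lebesgue measure on $(h,1)$ plus unit masses at $h$ and at $1$. We define two measures on these paths by their densities with respect to $dz\,m(ds)$. The \emph{padding} $\Pad_{y,x}$ has constant density $\eps\chi(x)$. The \emph{shadow} $\Sh_{y,x}$ is a signed measure, with density
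\[
-G_h(z)\ \text{ at }s=h,\qquad -\partial_sG_s(z)\ \text{ for }h<s<1,\qquad G_1(z)\ \text{ at }s=1.
\]
For each $z$ the shadow has total mass zero, and for $t>h$ it gives mass $G_t(z)$ to $\{s\ge t\}$.

\head{Lemma 2.} (i) \emph{The functions $G_t$ and $\partial_tG_t$, and their $z$-derivatives of any fixed order, are $\lesssim\delta B\chi(x)$ in absolute value. In particular, $\Pad_{y,x}+\Sh_{y,x}\ge0$.}

\noindent(ii) $H^2\big(\cO(I_{y,x}+\Pad_{y,x}+\Sh_{y,x}),\ \cO_*I_{y,x}+\cO\,\Pad_{y,x}\big)\lesssim\delta^2\eps\chi(x)$.

\subsection{Restoring the Normal Marginals}
Consider the law of $(y,x)$ that has density $f_*/(4D)$ on the square $[-2D,2D]^2$ and puts the remaining mass on the diagonal, with density $f(x)-f_*I(|x|\le2D)$. Both of its marginals are $f$. Let $\Pi$ be $1-p$ times this law, regarded also as a measure on paths through $I_{y,x}$. Let $\Pad$ and $\Sh$ be the integrals of $\Pad_{y,x}$ and $\Sh_{y,x}$ against $\Pi$ over $\{\eps\le x\le L\}$.

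The marginal density of $\Sh$ is zero at times $t\le h$. At times $t>h$ it is
\[
e_t(z)=\int_{\eps\le x\le L}\{G_t(z)-G_t(z+D)\}\,\Pi(dy,dx).
\]
Define $e_h$ by the same formula. Put $j_h=e_h$, and $j_s=\partial_se_s$ for $h<s<1$. Each $j_s$ integrates to zero and is supported in $\{1/2\le|z|\le2D\}$. By Lemma 2(i) and (\ref{scales}), $j_s$ and its derivatives of any fixed order are $\lesssim\delta B$ in absolute value.

Choose a fixed integer $k_0\ge1$ with $\eta^{k_0}/h\le n^{-2}$. Let $\psi$ be a bounded function, supported in $[-1,1]$ and orthogonal to the polynomials of degree at most $k_0$, with $\int\psi(y)y_+dy=1$. A multiple of the residual of $y_+$ after projection on these polynomials will do. Put
\[
\psi_\eta(y)=\eta^{-1}\psi(y/\eta),\qquad c_s=\int\psi_\eta(y)\,e^{sr(y)}dy,\qquad u_s=\psi_\eta\,e^{sr}/c_s\qquad(h\le s<1).
\]
The \emph{repair} $\Rep$ is a signed measure on the paths equal to $y$ on $[0,s]$ and to $z$ on $(s,1]$, for $h\le s<1$. Its density with respect to $dy\,dz\,m(ds)$ is $-u_s(y)j_s(z)$.

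\head{Lemma 3.} (i) $|u_s(y)j_s(z)|\lesssim\eps^{2a}h/s$.

\noindent(ii) \emph{The marginal of $\Sh+\Rep$ is zero at every time.}

\noindent(iii) \emph{The total variation norm of $\cO\,\Rep$ is $\lesssim n^{-2}$.}

\medskip
Split $\Rep=\Rep_0+\Rep_1$ according to whether $s=h$ or $s>h$, and define
\begin{equation}\label{Gamma}
\Gamma'=\Pi+\Pad+|\Rep_1|,\qquad \Gamma=\Gamma'+\Sh+\Rep .
\end{equation}
The laws $Q_n$ and $Q_n'$ are obtained from $\Gamma$ and $\Gamma'$ by rounding the jump times and adding a common remainder of mass at most $p$.

\section{Summary}
In the model A1--A3, with $\beta\ge0$ allowed, knowing that the exposure is normal at each time does not permit uniform estimation of a threshold at the parametric rate. Survival changes the exposure distribution in the risk set in a way that depends on the unknown dynamics, and the standard data cannot determine this change accurately enough. As the error variance grows, the rare-disease approximation on the first $n^{2/3}$ or so failures becomes optimal in exponent. Recording the exposure after the event removes the polynomial loss.

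We have not determined the exact exponent for the standard data at a fixed $\sigma$. The constant $c$ is not optimized, and the results do not quantify the loss at a given sample size. Theorem 3 uses the constancy of the error in time, and makes no claim about errors that are drawn afresh at each visit.

\section{Proof of Results}
We use the following standard facts (see Tsybakov, 2009, Chapter 2, for probability measures; the proofs for finite measures are the same). The distance $H$ is a metric, and it does not increase when a map is applied to the data. Its square is subadditive over sums and integrals of pairs of measures. It is bounded by the total variation norm of $P-P'$, and by $\int(dP-dP')^2/dP'$.

Two hazards $\lambda_1,\lambda_2$, with survival functions $S_1,S_2$, give laws of $(T,N(1))$ with affinity $\int_0^1\sqrt{\lambda_1\lambda_2S_1S_2}\,dt+\sqrt{S_1(1)S_2(1)}$. Therefore
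\begin{equation}\label{haz}
H^2=\int_0^1(\sqrt{\lambda_1}-\sqrt{\lambda_2})^2\sqrt{S_1S_2}\,dt\le\int_0^1(\sqrt{\lambda_1}-\sqrt{\lambda_2})^2dt .
\end{equation}
We apply this path by path. In Section 4 we have $(\sqrt{r(z)}-\sqrt{r_n(z)})^2\le C\delta^2e^{C|z|}$, and $r(z)=r_n(z)$ for $z\le-\delta$.

\head{Proof of Lemma 1.} We first show that there is an absolute constant $A_0\ge1$ with the following property. For any $J$ and any $m_0,\dots,m_J\in[-1,1]$, some $C^\infty$ function $b$ supported in $[1/2,1]$ satisfies
\begin{equation}\label{poly}
\int b(z)z^kdz=m_k\quad(k\le J),\qquad \sup|b^{(j)}|\le C_j(J+1)^jA_0^J .
\end{equation}
Take a smooth $\pi_0\ge0$, supported in $[1/2,1]$ and equal to 1 on $[5/8,7/8]$. By the three-term recurrence, the sums of the absolute coefficients of the orthonormal Legendre polynomials on $[5/8,7/8]$ grow at most geometrically. So every polynomial $q=\sum_{k\le J}q_kz^k$ satisfies $\sum|q_k|\le CA_0^{J/2}\|q\|_{L^2(\pi_0)}$ for a suitable $A_0$. The functional $q\mapsto\sum m_kq_k$ thus has norm at most $CA_0^{J/2}$ on these polynomials. Its representing polynomial $q^*$ has absolute coefficients summing to at most $C^2A_0^J$, and $b=\pi_0q^*$ satisfies (\ref{poly}). This $b$ is linear in $(m_k)$. By reflection, the same holds on $[-1,-1/2]$.

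Let $K=\lceil\kappa\log(1/\eps)\rceil$, $J=\lceil\nu\log(1/\eps)\rceil\ge K$, and $\ell_x=\max(1,x/M^2)\le\ell$. We have $x/\ell_x\le M^2$ and $A_0^JM^{2K}\le CB$. Rescaling (\ref{poly}) gives functions $b^\pm$, supported in $\pm[\ell_x/2,\ell_x]$, with $\sup|(b^\pm)^{(j)}|\lesssim B$ and
\[
\int b^\pm(z)z^kdz=x^k\quad(k\le K),\qquad \int b^\pm(z)z^kdz=0\quad(K<k\le J).
\]
Define $v_x=(b^+-b^-)/\Delta(x)$.

The map $z\mapsto\phi_\sigma(\cdot-z)$ is an entire $\cH$-valued function, and its norm is $e^{|z|^2/2\sigma^2}$. Let $\Phi(z)=F(z)\phi_\sigma(\cdot-z)$, and let $\Phi_k$ be its Taylor polynomial of degree $k$ at zero. Write $|F|_D$ for the maximum in (\ref{L1}). Since $D/\ell=M$ and $M^{-J}\le h$, Cauchy's estimates give
\[
\|\Phi(z)-\Phi_J(z)\|_\cH\le h\,e^{D^2/2\sigma^2}|F|_D\qquad(|z|\le\ell).
\]
For real $|z|\le\ell$ we also have $|e^{-hr(z-d)}-1|\lesssim h$. The moment conditions give $\int b^\pm\Phi_J=\Phi_K(x)$. Hence, by (\ref{scales}),
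\begin{equation}\label{emul}
\|\cK_d(Fb^\pm)-\Phi_K(x)\|_\cH\lesssim Bh\,e^{D^2/2\sigma^2}|F|_D=\eps|F|_D .
\end{equation}
Subtracting the two signs proves the first bound in (\ref{L1}).

For the second, write $rv_x=r^-v_x+\Delta b^+/\Delta(x)$. The first bound covers $r^-v_x$. For the other term use (\ref{emul}) with $F=\Delta$. Cauchy's estimates on the circle of radius $(2+\sigma)L$ give
\[
\|\Phi_K(x)-\Delta(x)\phi_\sigma(\cdot-x)\|_\cH\lesssim(2+\sigma)^{-K}\exp\{(2+\sigma)^2L^2/2\sigma^2\}\le\eps,
\]
by the choice of $\kappa$. Dividing by $\Delta(x)$ completes the proof. $\square$

\head{Proof of Lemma 2.} (i) Since $|r_n(x)-r(x)|\lesssim\delta$, each of $|P_t|$, $|P_t'|$ and $|P_t''|$ is $\lesssim\delta e^{-(t-h)r(x)}$. Since $\beta\ge0$, the function $r$ is either nondecreasing or bounded. On the support of $v_x$ we have $z\le\max(1,x)$, and so $r(z)\le r(x)+C$. The factor $e^{(t-h)r(z)}$ in $G_t$ is therefore absorbed by $e^{-(t-h)r(x)}$. On this support $r$ and $\tilde r$ are smooth, with derivatives $\lesssim1$. The bounds now follow from Lemma 1. Positivity follows because $\delta B\le\eps^{1+4a}$.

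(ii) Regard the path of $I_{y,x}$ as having $z=x$ and $s=1$. For fixed $d$, the standard data are a function of $w=z+U$, of $(T,N(1))$, and of the value of $s$ when $s<T$. It suffices to bound the distance between the measures of these variables. We compute the first density minus the second, as a function of $w$, in four cases.

\emph{Failure at $t\le h$.} The difference is zero, since the shadow has total mass zero for each $z$.

\emph{Failure at $t>h$, with $s\ge t$.} Using $r\tilde r=r^+r^-$, the difference is
\[
\cK_d(rg_t)+P_t'\phi_\sigma(\cdot-x)=-P_t'\{\cK_d(rv_x)-\phi_\sigma(\cdot-x)\}-P_t\,\cK_d(r^+r^-v_x).
\]

\emph{Survival to time 1, with $s=1$.} The difference is
\[
\cK_dg_1-P_1\phi_\sigma(\cdot-x)=P_1\{\cK_d(rv_x)-\phi_\sigma(\cdot-x)\}-\cK_d\big(\{P_1'+(r^++r^-)P_1\}v_x\big).
\]

\emph{A jump at $s\in[h,1)$, followed by failure at $t>s$ or survival to $t=1$.} After the jump the level $z-D$ is negative. The likelihood of the rest of the record is therefore
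\[
\Psi(z)=r^-(z-D)^{N(1)}\exp\{-(t-s)r^-(z-D)\}.
\]
This function is entire. It is bounded by a constant on the complex disc $|z|\le D$, because $\beta\ge0$. For $s=h$ the difference is $-\cK_d(\Psi g_h)=P_h'\,\cK_d(\Psi v_x)$, since $P_h=0$. For $s>h$ it is
\[
-\cK_d\big(\Psi\,(\partial_s+r)g_s\big)=\cK_d\big(\Psi\,\{P_s''+(r^++r^-)P_s'+r^+r^-P_s\}\,v_x\big).
\]

In each case Lemma 1 shows that the difference has $\cH$-norm $\lesssim\delta\eps\chi(x)$. In each of the last three cases, the padding paths with $|z|\le1$ contribute to the second measure a density at least
\[
n^{-o(1)}\eps\chi(x)\int_{-1}^1\phi_\sigma(w-z)\,dz\ \ge\ n^{-o(1)}\eps\chi(x)\,\phi_\sigma(w).
\]
Here we used $\phi_\sigma(w-z)+\phi_\sigma(w+z)\ge2e^{-z^2/2\sigma^2}\phi_\sigma(w)$. The variables $s$ and $t$ range over sets of bounded measure. Thus $H^2\lesssim(\delta\eps\chi(x))^2/(\eps\chi(x))$. $\square$

\head{Proof of Lemma 3.} (i) For $|y|\le1$,
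\[
e^{sr(y)}=e^{sc_0}\{1+sc_0(\beta y+\omega y_+)+O(sy^2)\}.
\]
Hence $c_s=e^{sc_0}sc_0\omega\eta\{1+O(\eta)\}$ for $s\in[h,1)$, and $|u_s|\le C/(s\eta^2)$. Multiply by $|j_s|\lesssim\delta B=h\eps^{4a}$.

(ii) At time $t$, the paths of $\Rep$ with $s\ge t$ contribute nothing, since $\int j_s=0$. For $t>h$, those with $s<t$ contribute $-\int_{[h,t)}j_s\,m(ds)=-e_t$, since $\int u_s=1$.

(iii) Records that end at or before the jump do not involve $z$, so they contribute zero, again because $\int j_s=0$. The other records are determined by $s$, $d=z-y$, $w=W(0)$, $t=T$ and $N(1)$. The probability $e^{-sr(y)}$ of surviving to $s$ cancels the exponential in $u_s$. Their density is therefore
\[
-\frac1{c_s}\int\psi_\eta(y)\,(j_s\Psi)(y+d)\,\phi_\sigma(w-y)\,dy,\qquad\text{where now }\Psi=r^{N(1)}e^{-(t-s)r}.
\]
Since $j_s$ vanishes near the kink, $j_s\Psi$ is smooth, with derivatives of each fixed order $\lesssim1$. Expand the factor multiplying $\psi_\eta$ to degree $k_0$ at $y=0$. The polynomial part integrates to zero. So the absolute value of the density is
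\[
\lesssim\frac{\eta^{k_0+1}}{s\eta}\;I(|d|\le2D+1)\max_{j\le k_0+1,\ |y|\le1}|\phi_\sigma^{(j)}(w-y)| .
\]
Its integral is $\lesssim\eta^{k_0}/h\le n^{-2}$. $\square$

\head{Proof of Theorem 1.} \emph{Positivity and marginals.} By Lemma 3(i), $\Rep_0$ has density $\lesssim\eps^{2a}$ in absolute value, supported in the square $[-2D,2D]^2$. On that square $\Pi$ has a component of density $\eps^{a+o(1)}$. Hence $\Pi+\Rep_0\ge0$. Also $\Pad+\Sh\ge0$ and $|\Rep_1|+\Rep_1\ge0$. So both measures in (\ref{Gamma}) are positive. By Lemma 3(ii) they have the same marginal density $q_t$ at each time $t$.

By (\ref{scales}) and Lemma 3(i), the marginals of $\Pad+|\Rep_1|$ have densities $\lesssim\eps$. They are supported in $[-5D,5D]$, where $pf\ge pf_*=\eps^{1-a/2+o(1)}$. Therefore
\begin{equation}\label{marg}
(1-p)f\le q_t\le f .
\end{equation}

\emph{Distance.} Put $P_*=\cO_*\Pi+\cO(\Pad+|\Rep_1|)$. We claim that
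\[
H^2(\cO\Gamma,\cO(\Gamma'+\Sh))\lesssim n^{-2},\qquad H^2(\cO(\Gamma'+\Sh),P_*)\lesssim\delta^2\eps,\qquad H^2(P_*,\cO_n\Gamma')\lesssim\delta^2\eps .
\]
The first bound is Lemma 3(iii). For the second, integrate Lemma 2(ii) against $\Pi$ over $\eps\le x\le L$, and use (\ref{haz}) for the other paths of $\Pi$. Among these, $x\le-\delta$ contributes zero, $-\delta<x<\eps$ contributes $O(\delta^2\eps)$, and $x>L$ contributes $\lesssim\delta^2\eps^2$. For the third, (\ref{haz}) gives $O(\delta^2h)$ for $\Pi$, where the hazards differ only on $[0,h]$. It gives $\lesssim\delta^2\eps$ for $\Pad+|\Rep_1|$. By the triangle inequality,
\begin{equation}\label{dist}
H^2(\cO\Gamma,\cO_n\Gamma')\lesssim\delta^2\eps+n^{-2}.
\end{equation}

\emph{Rounding.} Let $[t]$ be the largest multiple of $n^{-2}$ strictly below $t$, with $[0]=0$. Replace each path $x(t)$ by $x([t])$, and call the resulting measures $\bar\Gamma$ and $\bar\Gamma'$. Their common marginal at time $t$ is $q_{[t]}$. Replacing $W(t)$ by $W([t])$ is a map of the standard data, and so it preserves the bound (\ref{dist}). The image of $\cO\Gamma$ under this map differs from $\cO\bar\Gamma$ only through the hazard used for each path. Every nonconstant path has at most two jumps and takes its values in $[-5D,5D]$. So the two hazards differ on a set of length at most $2n^{-2}$, on which both are $\lesssim1$. By (\ref{haz}) the squared distance is $\lesssim n^{-2}$. The same applies to $\Gamma'$. Thus (\ref{dist}) holds for $\bar\Gamma$ and $\bar\Gamma'$.

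\emph{Completion.} By (\ref{marg}), both measures have mass $1-p_0$ for some $p_0\in[0,p]$. Let $\Xi$ be $p_0$ times the law of a step function whose values on the grid intervals are independent, with densities $(f-q_{[t]})/p_0$. If $p_0=0$, let $\Xi=0$. Then
\[
Q_n=\bar\Gamma+\Xi,\qquad Q_n'=\bar\Gamma'+\Xi
\]
are probability laws with marginal exactly $f$ at every time. By (\ref{haz}), splitting the integral at $|z|=L$,
\[
H^2(\cO\Xi,\cO_n\Xi)\le C\delta^2\sup_t\int e^{C|z|}(f-q_t)(z)\,dz\lesssim\delta^2p .
\]
Hence $nH^2(\cO Q_n,\cO_nQ_n')\lesssim n\delta^2p+n^{-1}=\eps^{a/2}+n^{-1}$, which tends to zero as a power of $n$. The Hellinger distance between the $n$-fold products therefore tends to zero, and so does the total variation distance. $\square$

\medskip
For the upper bounds we return to the notation of Section 2. By A1 and H\"older's inequality, for fixed $C$ and $l$,
\begin{equation}\label{mom}
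\sup_{t_1,\dots,t_l}E\exp\Big\{C\Big(|U|+|U'|+\sum_{i=1}^l|X(t_i)|\Big)\Big\}<\infty,
\end{equation}
uniformly in the law of $X$. The variable $U+iU'$ is rotation invariant and independent of $(X,T^\circ)$. So for any entire $F$ of exponential type, which may depend on $(X,T^\circ)$, the mean value property gives
\begin{equation}\label{mean}
E[F(U+iU')\,|\,X,T^\circ]=F(0).
\end{equation}
We also need an identification lemma, proved by the classical device of counting sign changes (Karlin and Studden, 1966).

\head{Lemma 4.} \emph{For $\theta,\theta'\in\Theta$ and $l,l'\in[\lambda_{\min},\lambda_{\max}]$, we have $\|\theta-\theta'\|\le C\|l\mu(\theta)-l'\mu(\theta')\|$.}

\head{Proof of Lemma 4.} If a function has at most three sign changes, some nonzero polynomial of degree at most three has a nonnegative product with it. If the function is also orthogonal to $1,x,x^2,x^3$ under a positive weight, it must vanish almost everywhere.

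The function $lr_\theta-l'r_{\theta'}$ has the sign of $\log(lr_\theta)-\log(l'r_{\theta'})$. The latter is continuous with at most three linear pieces, and so has at most three sign changes. Since $\omega\ne0$, it vanishes identically only if the parameters agree. Thus $(l,\theta)\mapsto l\mu(\theta)$ is injective.

This map is continuously differentiable. A directional derivative of $\log(lr_\theta(x))$ has the form $d_0+d_1x+d_2(x-\tau)_+-d_3\omega I(x>\tau)$. It is linear on each side of $\tau$, so it has at most three sign changes, and it vanishes almost everywhere only if all $d_i=0$. The Jacobian is therefore nonsingular. An injective $C^1$ map with nonsingular Jacobian has a Lipschitz inverse on the image of a compact set. $\square$

\head{Proof of Theorem 2.} (i) By (\ref{mean}),
\[
E\hat m_j=h^{-1}\int_0^hE[X(t)^jr_\theta(X(t))S(t)]\,d\Lambda(t).
\]
Since $1-S(t)\le\int_0^hr_\theta(X(u))\,d\Lambda(u)$, (\ref{mom}) shows that this equals $\mu_j(\theta)\Lambda(h)/h+O(h)$. Since $N$ has at most one jump, (\ref{mom}) also gives $\mathrm{Var}(\hat m_j)\le C/(nh)$. By Lemma 4 and the definition (\ref{md}),
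\begin{equation}\label{inv}
\|\hat\theta-\theta\|\le C\|\hat m-\mu(\theta)\Lambda(h)/h\| .
\end{equation}
The risk is thus $O(h+(nh)^{-1/2})=O(n^{-1/3})$.

(ii) Put $q=\exp\{-A^2/(2+2s^2)\}$ and $e_0=n^{-1/(2+s^2)}$, so that $e_0=(nq)^{-1/2}=q^{1/s^2}$. By (\ref{ym}), $y_m(\theta')=q\,n^{o(1)}$ and $\|\nabla\log y_m(\theta')\|\lesssim1$, uniformly on $\Theta$. With $S$ evaluated at the true parameter, define for $t\le h$
\[
\bar S_m(t,\theta')=E[\phi_s(X(t)-m)\,r^m_{\theta'}(X(t))\,S(t)]\big/y_m(\theta').
\]
We use three estimates.

First, $1-\bar S_m\lesssim h$ and $\|\nabla_{\theta'}\bar S_m\|\lesssim h$. Both follow from the above bound on $1-S(t)$ and from
\[
E\big[\phi_s(X(t)-m)\,r^m_{\theta'}(X(t))\,(1+|X(t)|)\,r_\theta(X(u))\big]\lesssim q .
\]
To see this last bound, note that the final two factors are $\lesssim1$ when $|X(t)|$ and $|X(u)|$ are at most $4\sqrt{\log n}$. The complementary event contributes $O(n^{-4})$, by the Cauchy--Schwarz inequality and (\ref{mom}).

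Second, given $\tilde\theta$, the variable $\hat S_m(t)$ has mean $\bar S_m(t,\tilde\theta)$. This follows from the identity $E[e^{bU-b^2\sigma^2/2}g(U-b\sigma^2)]=Eg(U)$. Its variance is $\lesssim(nq)^{-1}=e_0^2$, by $\phi_{\sqrt\zeta}^2\le C\phi_{\sqrt\zeta}$ and a normal integral of the form (\ref{ym}).

Third, on the side of $\tau$ where $r_\theta\ne r_\theta^m$ we have $\phi_s(x-m)\lesssim e^{-A^2/2s^2}=qe_0$. Hence the mean of $\phi_{\sqrt\zeta}(W(t)-m)\,dN(t)$ is
\[
y_m(\theta)\{\bar S_m(t,\theta)+O(n^{o(1)}e_0)\}\,d\Lambda(t).
\]
Given $\hat S_m$, the variance of $\hat y_m$ is $\lesssim q/(nh)$, because $N$ has at most one jump and $r_\theta\le r_\theta^++r_\theta^-$.

For large $n$ we have $\bar S_m\ge1/2$, so truncation at $1/2$ does not increase the error of $\hat S_m$. The three estimates show that
\[
e^*=\max_m\Big|\frac{h\,\hat y_m}{\Lambda(h)\,y_m(\theta)}-1\Big|\qquad\text{satisfies}\qquad Ee^*\lesssim h\,E\|\tilde\theta-\theta\|+e_0h^{-1/2}.
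\]
If $e^*\le1/4$, the fitted and true values of $\log\{l\,y_m\}$ differ by $O(e^*)$ at all four points $m$. By (\ref{ym}), differencing at adjacent points shows that both slopes have error $O(e^*)$. The intercepts $\log l$ and $\log l-\omega\tau$ then have error $O(Ae^*)$. As $|\omega|$ is bounded below, $\|\hat\theta-\theta\|\le CAe^*$. This also holds when $e^*>1/4$, since $\Theta$ is bounded. After $\lceil1/\zeta\rceil$ iterations the risk is $\lesssim n^{-1}+e_0n^{\zeta/2}$. The claim follows from $1/(2+s^2)\ge1/(2+\sigma^2)-\zeta/4$. $\square$

\head{Proof of Theorem 3.} \emph{The mean at the true parameters.} Suppose first that $Z_j$ is computed with the true $\theta$, with every $\Lambda_m=\Lambda$, and with $x=X$. Fix $t$, and put $J(u)=\int_0^u\rho_t\,d\Lambda$ and $V(u)=\cE_t(u)S(u)$. By (\ref{key}), we may replace $\bar\rho_t(u)$ by $r_\theta(X(t))$ in the conditional mean. This gives
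\[
E[dZ_j(t)\,|\,X]=X(t)^jr_\theta(X(t))\Big[V(t)+\int_0^t\{r_\theta(X(u))-\rho_t(u)\}V(u)\,d\Lambda(u)\Big]d\Lambda(t).
\]
Since $\cE_t(u)=\sum_{l\le k}J(u)^l/l!$, we have $V(0)=1$ and
\[
dV(u)=-\{r_\theta(X(u))-\rho_t(u)\}V(u)\,d\Lambda(u)-\frac{J(u)^k}{k!}S(u)\,dJ(u).
\]
The bracket therefore lies between $1-J(t)^{k+1}/(k+1)!$ and $1$. By (\ref{mom}),
\begin{equation}\label{ideal}
E\,dZ_j(t)=\{\mu_j(\theta)+O(h^{k+1})\}\,d\Lambda(t).
\end{equation}
The orderings that define $\rho_t$ and $\bar\rho_t$ depend only on $X$. Given $(X,T^\circ)$ and any values of the pilots, each integrand in $Z_j$ is an entire function of exponential type of a common shift of the path $x$. By (\ref{mean}), using $x=\hat X$ in place of $X$ does not change the mean.

\emph{One iteration.} Write $|\cdot|$ for the total variation norm of a measure on $(0,h]$. Say that a pilot has \emph{accuracy} $e$ if, for every nonrandom measurable $g$ with $\sup|g|\le1$,
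\[
E\|\tilde\theta-\theta\|\le Ce,\qquad E\Big|\int g\,d(\tilde\Lambda-\Lambda)\Big|\le Che,\qquad E|\tilde\Lambda|^2\le Ch^2 .
\]
The constant $C$ may depend on the iteration. The starting value has accuracy 1. We show that one update turns accuracy $e$ into accuracy
\[
e'=he+h^{k+1}+(nh)^{-1/2}.
\]

Expand $\int g\,dZ_j$ into its finitely many terms. Given the pilots, the mean of each term has the form
\[
\int F_{\tilde\theta}(t_1,\dots,t_l)\,d\tilde\Lambda_{i_1}(t_1)\cdots d\tilde\Lambda_{i_l}(t_l),
\]
with distinct indices $i_1,\dots,i_l$ and a nonrandom family of kernels $F_{\theta'}$. If the term contains $dN$, then by (\ref{mom}) the kernel and its gradient in $\theta'$ are uniformly $O(h)$. Otherwise they are uniformly $O(1)$, and $l\ge2$. The only term with $l=0$ is $\int g\,x^jdN$, which does not involve the pilots.

In every other term, replace $\tilde\theta$ by $\theta$, and then replace the $\tilde\Lambda_i$ by $\Lambda$ one at a time, conditioning on the remaining pilots. By independence, each replacement changes the term by $O(h^2e)$ in $L^1$. Together with (\ref{ideal}), this shows that the conditional mean of $\int g\,dZ_j$ is within $O(h^2e+h^{k+2})$ of $\mu_j(\theta)\int g\,d\Lambda$ in $L^1$.

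Next, for a given term let $\varpi$ be the product of the norms $|\tilde\Lambda_i|$ that occur in it. If the term contains $dN$, its total variation has conditional mean at most $Ch\varpi$. Its conditional second moment is at most $Ch\varpi^2$, since $N$ has at most one jump. If the term does not contain $dN$, the bounds are $C\varpi$ and $C\varpi^2$, and $\varpi$ has at least two factors. By independence, $E|Z_j|^2\le Ch$, and the conditional mean of $|Z_j|$ has second moment $O(h^2)$. Averaging over a subsample of size proportional to $n$ gives
\[
E\Big|\int g\,d\bar Z_j-\mu_j(\theta)\int g\,d\Lambda\Big|\le Che',\qquad E|\bar Z_j|^2\le C(h^2+h/n)\le Ch^2 .
\]
Taking $g=1$ and using (\ref{inv}) yields $E\|\hat\theta-\theta\|\le Ce'$. The function $\mu_0$ is Lipschitz and bounded away from zero on $\Theta$, and
\[
\hat\Lambda-\Lambda=\frac{\bar Z_0-\mu_0(\theta)\Lambda}{\mu_0(\hat\theta)}+\Big\{\frac{\mu_0(\theta)}{\mu_0(\hat\theta)}-1\Big\}\Lambda .
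\]
So the update has accuracy $e'$. After $k$ iterations the accuracy is $O(h^k+(nh)^{-1/2})=O(n^{-1/2+\zeta})$. $\square$

\head{Proof of Corollary 1.} In Theorem 1 take $\theta,\theta_n\in\Theta$ differing only in $\tau$, by exactly $n^{-\alpha(\sigma)}$. Le Cam's two-point argument gives $R_n\ge(1/2-o(1))\,n^{-\alpha(\sigma)}$. With Theorem 2 and the properties of $\alpha$, this proves the statements about $\iota_n$. For the extended data, the upper bound is Theorem 3. For the lower bound, keep the law of $X$ fixed and change $\tau$ by a small multiple of $n^{-1/2}$. Then (\ref{haz}) and the same two-point argument show that $R_n^{\rm ext}$ is at least a constant times $n^{-1/2}$. $\square$

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Agami, S. (2022). Correcting for measurement error in segmented Cox model. arXiv:2207.09069.

Agami, S., Zucker, D. M. and Spiegelman, D. (2018). Cox model with covariate measurement error and unknown changepoint. arXiv:1808.08229.

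Agami, S., Zucker, D. M. and Spiegelman, D. (2020). Estimation in the Cox survival regression model with covariate measurement error and a changepoint. \emph{Biometrical Journal} 62, 1139--1163.

Butucea, C. and Taupin, M.-L. (2008). New $M$-estimators in semi-parametric regression with errors in variables. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 44, 393--421.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Ann. Statist.} 19, 1257--1272.

Karlin, S. and Studden, W. J. (1966). \emph{Tchebycheff Systems}. Interscience.

Kong, F. H. and Gu, M. (1999). Consistent estimation in Cox proportional hazards model with covariate measurement errors. \emph{Statistica Sinica} 9, 953--969.

K\"uchenhoff, H. and Carroll, R. J. (1997). Segmented regression with errors in predictors: semi-parametric and parametric methods. \emph{Statistics in Medicine} 16, 169--188.

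Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 221--253.

Liao, X., Zucker, D. M., Li, Y. and Spiegelman, D. (2011). Survival analysis with error-prone time-varying covariates: a risk set calibration approach. \emph{Biometrics} 67, 50--58.

Martin-Magniette, M.-L. and Taupin, M.-L. (2009). Estimation of the hazard function in a semiparametric model with covariate measurement error. \emph{ESAIM Probab. Statist.} 13, 87--114.

Nakamura, T. (1992). Proportional hazards model with covariates subject to measurement error. \emph{Biometrics} 48, 829--838.

Prentice, R. L. (1982). Covariate measurement errors and parameter estimation in a failure time regression model. \emph{Biometrika} 69, 331--342.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2, 335--421.

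Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Comm. Statist. Theory Methods} 18, 4335--4358.

Stefanski, L. A. and Cook, J. R. (1995). Simulation-extrapolation: the measurement error jackknife. \emph{J. Amer. Statist. Assoc.} 90, 1247--1256.

Tsiatis, A. A. and Davidian, M. (2001). A semiparametric estimator for the proportional hazards model with longitudinal covariates measured with error. \emph{Biometrika} 88, 447--458.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48, 1981--2007.

Zucker, D. M. (2005). A pseudo-partial likelihood method for semiparametric survival regression with covariate errors. \emph{J. Amer. Statist. Assoc.} 100, 1264--1277.
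\par}

\end{document}
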